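\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{PU Learning for Inductive Matrix Completion\\ from One Positive per Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a 0-1 matrix, obtained by thresholding a bilinear function of row and column features, from a sample of its ones. The one in position $(i,j)$ is drawn with probability proportional to $\mu_i\nu_j$, for arbitrary ``exposures'' $\mu$ and $\nu$. The sample may be so small that no row is seen twice, so the exposures cannot be estimated. The features are arbitrary apart from a margin $\gamma$. Methods that applied in this generality took time exponential in a power of $1/\gamma$. When $\mu$ is unknown and $\nu$ is known, we give a one-pass algorithm with no tuning parameter that reaches average precision and recall $1-\eps$ from $1/(\gamma\eps)^2$ ones, however large or sparse the matrix is. In particular, large-margin multi-label classifiers can be learned in polynomial time from a single positive label per example, under any distribution of the examples. When both exposures are unknown, an $m\times n$ matrix of weighted density $\beta$ can be recovered to error $\eps$ in polynomial time from $\min(m,n)\,\poly(1/(\gamma\eps\beta))$ ones. It can also be recovered with $(1/\gamma)^{O(\log(1/\gamma))}\poly(1/(\eps\beta))$ ones and comparable time, independently of $m$ and $n$. The last method uses no zeros and no unlabeled data, and it needs no row or column to be observed twice.
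\end{abstract}

\section{Introduction}
Purchases, clicks and tags record that a user likes an item or that a label fits an example. They seldom record the opposite. Hsieh, Natarajan and Dhillon~\cite{HND} formalized learning from such data as positive-unlabeled (PU) matrix completion. In their deterministic inductive setting, row $i$ has features $u_i$, column $j$ has features $v_j$, and $Y_{ij}=1$ exactly when $u_i^TDv_j$ exceeds a threshold. A uniformly random subset of the ones is revealed. Their method, BiasMC, gives different weights to observed and unobserved entries. The weight $\alpha$ is computed from the sampling rate, and they ask for a principled way of choosing it.

In their motivating applications there is no single sampling rate. Users differ in activity, and items differ in visibility. An annotator who gives each image one tag reveals every positive of an image with one true label, but only a tenth of the positives of an image with ten. Reweighting then calls for an unknown weight for every row and column. Features are most useful when rows have few observations, which is also when these weights cannot be estimated. Can $Y$ still be recovered efficiently?

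We show that it can. Rather than estimate the exposures, we compare each observation with an alternative that \emph{would have been equally likely if it were positive}. We then use an update that changes sign when the two are exchanged. If the alternative is positive, the update averages to zero whatever the exposures are. If it is negative, the update moves toward the true model. Our contributions are the following.
\begin{enumerate}
\item For unknown row exposure we give PairMC, a perceptron-type method whose loss in precision times recall is at most $1/(\gamma\sqrt N)$ after $N$ ones (Theorem~\ref{thm:row}). To our knowledge, it is the first polynomial-time, distribution-free method for learning large-margin multi-label classifiers from single positive labels. Under uniform sampling it needs neither $\alpha$ nor the sampling rate.
\item When the column exposure is also unknown, we give a polynomial-time method, ColumnMC, whose sample size is linear in the smaller dimension of $Y$ (Theorem~\ref{thm:col}).
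\item For the same setting we give SwapMC, whose sample size and running time do not depend on the dimensions of $Y$ (Theorem~\ref{thm:swap}). Both are quasi-polynomial in $1/\gamma$ and polynomial in the other parameters.
\end{enumerate}
All three methods return a thresholded bilinear model, which also applies to new rows and columns.

\paragraph{Outline of the paper.} Section~\ref{sec:settings} defines the two settings and gives two simple hardness examples. Section~\ref{sec:row} introduces the paired update and PairMC. Section~\ref{sec:both} treats unknown row and column exposure, and Section~\ref{sec:opt} discusses implementation.

\paragraph{Related Work.}
The closest work is~\cite{HND}; see~\cite{HSS} for an extension and~\cite{BD} for a survey of PU learning. Non-uniform sampling is usually corrected with propensities that are known or fitted by a model~\cite{Schnabel,JPV,BRD}. Learning from single positive labels was studied empirically by Cole et al.~\cite{Cole}. The guarantees we know for it~\cite{Xu,Liu} concern risk estimators or empirical risk minimization, and they do not give polynomial-time recovery.

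Unknown exposure can be viewed as instance-dependent (Massart) label noise. Efficient learners for such noise~\cite{DGT,CKMY,CKST,DZ} guarantee an error close to the largest noise rate, which does not identify $Y$. Methods that approximate the threshold by a polynomial~\cite{SSS,KT} tolerate arbitrary noise, but take time exponential in a power of $1/\gamma$. Algorithms for positive data with an unknown or inexact background distribution use Gaussian or exponential-family structure~\cite{KTZ,LMZ,DIKM}. We assume only that the exposure is a product. We do rely on a margin; without one, a closely related three-class problem is hard for statistical query algorithms~\cite{DMRT}.

Several of our ingredients are borrowed. Comparing an observed item with a sampled one is standard in ranking~\cite{BPR,WARP}. Weighting an example by the inverse of its current score comes from work on Massart noise~\cite{CKMY,CKST,DZ}, and our rate matches that of~\cite{CKST,DZ}. Trying all values of an unknown prior and validating is used in~\cite{DGL}. Exchanging the columns of two observations is the classical way to remove row and column effects from contingency tables and network models~\cite{DS,Graham}. The polynomial in Lemma~\ref{lem:lift} is due to Newman~\cite{Newman} and Beigel, Reingold and Spielman~\cite{BRS}, and Klivans and Servedio~\cite{KS} used it for learning with a margin.

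\section{Problem Settings}\label{sec:settings}
Each entry of $Y\in\{0,1\}^{m\times n}$ has a known feature vector $\phi_{ij}\in\R^p$ with $\|\phi_{ij}\|\le1$. We assume that for some unknown unit vector $w^*$ and some $\gamma\in(0,1/2]$,
\begin{equation}\label{eq:margin}
(2Y_{ij}-1)\ip{w^*}{\phi_{ij}}\ge\gamma\qquad\text{for all }i,j.
\end{equation}
In the model of~\cite{HND}, with $\|u_i\|,\|v_j\|\le1$, $\|D\|_*\le t$ and threshold $q$, take $\phi_{ij}=(u_iv_j^T,1)/\sqrt2$ and $w^*\propto(D,-q)$. Then \eqref{eq:margin} holds for any $\gamma\le\min_{i,j}|u_i^TDv_j-q|/\sqrt{2(t^2+q^2)}$. A vector $w$ predicts $\hat Y_{ij}(w)=1$ if $\ip{w}{\phi_{ij}}>0$, and $0$ otherwise.

The \emph{exposures} are probability vectors $\mu\in\R^m$ and $\nu\in\R^n$. We observe $N$ independent entries drawn from
\begin{equation}\label{eq:Q}
Q(i,j)=\mu_i\nu_jY_{ij}/\beta,\qquad \beta=\sum_{i,j}\mu_i\nu_jY_{ij}>0 .
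\end{equation}
Let $Q_1$ and $Q_2$ be the row and column marginals of $Q$. Uniform exposures give the sampling model of~\cite{HND}, with replacement. In general the exposures may depend on the features and on $Y$ in any way.

\subsection{Unknown row exposure}
Here $\nu$ is known and $\mu$ is not. Equivalently, a row is drawn from an arbitrary distribution $Q_1$ on the nonzero rows, and one of its ones is revealed with probability proportional to $\nu_j$. For uniform $\nu$, this is multi-label learning with a single, uniformly chosen positive label.

Let $Y_i$ and $\hat Y_i$ be the sets of true and predicted ones in row $i$. Following~\cite{LL}, we score $w$ by precision times recall:
\[
F(w)=\E_{i\sim Q_1}\left[\frac{\nu(Y_i\cap\hat Y_i)}{\nu(\hat Y_i)}\cdot\frac{\nu(Y_i\cap\hat Y_i)}{\nu(Y_i)}\right],
\]
with $0/0=0$. If $F(w)\ge1-\eps$, then average precision and average recall are both at least $1-\eps$. Unlike the fraction of wrong entries, this criterion remains meaningful when $Y$ is very sparse.

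\paragraph{Hardness of reweighting the squared loss:}
The inductive objectives of~\cite{HND} depend on the observed entries only through their number and the sums $\sum\phi_{ij}$ and $\sum\phi_{ij}\phi_{ij}^T$. These moments do not determine $Y$. Take two columns, uniform $\nu$, and $\phi_{ij}=(x_{ij},1)/\sqrt{10}$, where the rows of $x$ are $(0,1)$, $(2,2)$ and $(3,3)$. In one instance, let $Y_{ij}=1$ exactly when $x_{ij}>1/2$, and let $Q_1=(\frac45,0,\frac15)$. In another, let $Y$ be all ones, and let $Q_1=(\frac25,\frac35,0)$. Both have margin at least $1/8$, and in both an observed $x_{ij}$ has mean $7/5$ and second moment $13/5$. The expected objectives therefore agree for every $\alpha$, although the matrices differ in half of the first row.

\subsection{Unknown row and column exposure}\label{sec:set2}
Here neither $\mu$ nor $\nu$ is known. The learner is given $\gamma$ and a lower bound $\beta_0\le\beta$. Rows and columns that never appear cannot be recovered in general, so we weight each by how often it appears:
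\[
R(w)=\Pr_{i\sim Q_1,\ j\sim Q_2}\big[\hat Y_{ij}(w)\ne Y_{ij}\big],
\]
where $i$ and $j$ are independent. If $Q_1(i)\ge c/m$ and $Q_2(j)\ge c/n$ for all $i,j$, then the recovery error $\frac1{mn}\|\hat Y-Y\|_F^2$ of~\cite{HND} is at most $R(w)/c^2$.

\paragraph{Hardness of recovery when $\beta$ is small:}
Some dependence on $\beta_0$ is now unavoidable. Give the entries of a $2\times2$ matrix orthonormal features, so that $\gamma=1/2$, and let $\beta_0\le1/2$. Compare $Y=I$ with uniform exposures to
\[
Y'=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \mu=(\beta_0,1-\beta_0),\qquad \nu=(1-\beta_0,\beta_0).
\]
Both instances have $\beta\ge\beta_0$ and $Q_1(1)Q_2(2)\ge1/4$. Their sampling distributions are at total variation distance $\beta_0/(2-\beta_0)\le\beta_0$. If $N\le1/(2\beta_0)$, any method therefore misclassifies entry $(1,2)$ with probability at least $1/4$ in one of them. Its expected error $R$ there is at least $1/16$.

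\section{Proposed Algorithm for Unknown Row Exposure}\label{sec:row}
We first describe the update shared by all three methods. Proofs are in Appendix~\ref{sec:proofs}.

\subsection{Learning from Balanced Pairs}
Call a vector $a$ \emph{positive} if $\|a\|\le1$ and $\ip{w^*}{a}\ge\gamma$, and \emph{negative} if $-a$ is positive. We consider pairs $(a,b)$ in which $a$ is positive, while $b$ is either positive or negative and we are not told which. Define
\begin{equation}\label{eq:update}
U(w;a,b)=\begin{cases}
a&\text{if }\ip wa\le0,\\[2pt]
0&\text{if }\ip wa>0\ge\ip wb,\\[4pt]
\dfrac{\ip wb\,a-\ip wa\,b}{\ip wa+\ip wb}&\text{if }\ip wa>0\text{ and }\ip wb>0.
\end{cases}
\end{equation}
The \emph{paired perceptron} starts at $w_1=0$ and sets $w_{t+1}=w_t+U(w_t;a_t,b_t)$ for $t=1,\dots,T$. It outputs an iterate $\hat w$ chosen uniformly from $w_1,\dots,w_T$.

The third line of \eqref{eq:update} has three properties. It changes sign when $a$ and $b$ are exchanged. It is a convex combination of $a$ and $-b$. Finally, unlike the usual ranking step $a-b$, it is orthogonal to $w$. We say that $w$ makes a \emph{mistake} on $(a,b)$ if $\ip wa\le0$, or if $b$ is negative and $\ip wb>0$. Mistakes of the second kind are never observed, but they can be bounded.

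\begin{lemma}\label{lem:core}
Let $E_t$ be the event that $b_t$ is positive, $\ip{w_t}{a_t}>0$ and $\ip{w_t}{b_t}>0$. Suppose that, given the earlier rounds, the law of $(a_t,b_t)$ restricted to $E_t$ is invariant under exchanging the two vectors. Then
\[
\sum_{t=1}^T\Pr\big[w_t\text{ makes a mistake on }(a_t,b_t)\big]\le\frac{\sqrt T}{\gamma}.
\]
\end{lemma}

Call a distribution $\Pi$ of pairs \emph{balanced} if its restriction to the event that $b$ is positive is invariant under exchanging $a$ and $b$. Let $M_\Pi(w)$ be the probability that $w$ makes a mistake on $(a,b)\sim\Pi$.

\begin{lemma}\label{lem:iid}
On $T$ independent pairs from a balanced $\Pi$, the paired perceptron satisfies $\E M_\Pi(\hat w)\le1/(\gamma\sqrt T)$. Moreover, every $w$ misclassifies $b$ with probability at most $M_\Pi(w)$.
\end{lemma}

\subsection{Paired Matrix Completion (PairMC)}
PairMC makes one pass of the paired perceptron over the observations. On receiving $(i,j)$ in round $t$, it sets $a_t=\phi_{ij}$. If $j\in\hat Y_i(w_t)$, it draws $j'$ from $\nu$ conditioned on $\hat Y_i(w_t)$. Otherwise it takes $j'=j$. It then sets $b_t=\phi_{ij'}$. Thus the item that the user chose is compared with an item that the current model would recommend to that user.

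\begin{theorem}[Main Result 1]\label{thm:row}
Assume \eqref{eq:margin} and \eqref{eq:Q}, with $\nu$ known. For every $\mu$, the output of PairMC on $N$ observations satisfies
\[
\E F(\hat w)\ \ge\ 1-\frac1{\gamma\sqrt N}.
\]
\end{theorem}

The bound does not involve $m$, $n$, $p$, $\mu$ or the density of $Y$, and the algorithm does not need to know $\gamma$.

For multi-label learning, suppose that each of $n$ labels is given by a unit vector $w^{(j)}$ with margin $\gamma_0$ on examples $u_i$ in the unit ball. Take $\phi_{ij}=u_ie_j^T$ and $w^*=(w^{(1)},\dots,w^{(n)})/\sqrt n$, so that $\gamma=\gamma_0/\sqrt n$. Then $n/(\gamma_0\eps)^2$ examples, each with a single positive label, give $\E F(\hat w)\ge1-\eps$.

Under the uniform sampling of~\cite{HND}, we may also regard $Y$ as one row with $mn$ columns. Then $F$ is precision times recall over the whole matrix, and $F\ge1-\eps$ with $\eps\le1/2$ implies $\|\hat Y-Y\|_F^2\le3\eps\|Y\|_F^2$. This gives a relative error guarantee with no weight to select.

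\section{PU Completion with Unknown Row and Column Exposure}\label{sec:both}
We can no longer draw columns from $\nu$. The observed frequencies $Q_2$ are not a substitute, because they multiply the exposure of a column by its share of ones. We therefore build balanced pairs in other ways and use them to produce labeled entries.

An \emph{$\eta$-labeler} is a procedure that draws two observations $(i,j)$ and $(i',j')$, consults further independent observations, and guesses $Y_{ij'}$ with error probability at most $\eta$. The entry $(i,j')$ has distribution $Q_1\times Q_2$.

\begin{lemma}\label{lem:label}
Let $T_0=\lceil2/(\gamma^2\eps)\rceil$ and $\eta=\eps/(2T_0)$. Run the ordinary perceptron on the entries and guesses from $T_0$ independent calls to an $\eta$-labeler. A uniformly chosen iterate $\hat w$ satisfies $\E R(\hat w)\le\eps$.
\end{lemma}

Both methods below apply Lemma~\ref{lem:label}, so we describe only their labelers. The integers $T$ and $K$ are specified in the proofs. Running times count arithmetic operations.

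\subsection{Comparing Two Columns (ColumnMC)}
Let $d_j=\sum_k\mu_kY_{kj}$. The rows observed in column $j$ have distribution $P_j(k)=\mu_kY_{kj}/d_j$, which does not involve $\nu$. For $\lambda\in[0,1]$, let $\Pi_\lambda$ be the law of
\[
(a,b)=\begin{cases}(\phi_{kj},\phi_{kj'}),\ k\sim P_j,&\text{with probability }\lambda,\\
(\phi_{kj'},\phi_{kj}),\ k\sim P_{j'},&\text{with probability }1-\lambda.\end{cases}
\]
This law is balanced at the unknown value $\lambda^*=d_j/(d_j+d_{j'})$. The labeler proceeds as follows, with a threshold $\theta$ that is also fixed in the proof.
\begin{enumerate}
\item Collect $T+K$ observed rows from column $j$, and independently $T+K$ from column $j'$.
\item Draw $\omega_1,\dots,\omega_T$ uniformly from $[0,1]$. For a given $\lambda$, form pair $t$ from the $t$-th row collected in column $j$ if $\omega_t\le\lambda$, and from the $t$-th row collected in column $j'$ otherwise. As $\lambda$ varies, at most $T+1$ sequences arise. Run the paired perceptron on each.
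\item Each iterate $w$ of each run gives a candidate $f(k)=\hat Y_{kj'}(w)$. Using the remaining rows, choose the candidate with the smallest empirical value of
\[
V(f)=P_j(f=1)+\tfrac2\theta\,P_{j'}(f=0),
\]
and output $f(i)$.
\end{enumerate}

\begin{theorem}[Main Result 2]\label{thm:col}
Assume \eqref{eq:margin} and \eqref{eq:Q}, with $\mu,\nu$ unknown and $\beta\ge\beta_0$. For every $\eps\in(0,1)$, ColumnMC returns $\hat w$ with $\E R(\hat w)\le\eps$. It uses $N=\min(m,n)\,\poly(1/(\gamma\eps\beta_0))$ observations and time $O(N)+p\cdot\poly(1/(\gamma\eps\beta_0))$.
\end{theorem}

In multi-label learning we may take $\mu$ to be supported on the nonzero rows, and then $\beta\ge\min_j\nu_j$. So single positive labels still suffice in polynomial time when annotators favor some labels over others by unknown, polynomially bounded factors.

\subsection{Exchanging Columns between Observations (SwapMC)}
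When both dimensions are huge, no row or column is seen twice, and the sample is a matching. For entries $e=(i,j)$ and $e'=(i',j')$, define
\[
\sigma(e,e')=\big((i,j'),(i',j)\big),\qquad S(e,e')=Y_{ij'}Y_{i'j}.
\]
If $e$ and $e'$ are ones and $S(e,e')=1$, then $(e,e')$ and $\sigma(e,e')$ are equally likely to be observed. This is the balance that we need. However, $S$ is a conjunction of two thresholds, so we first express it as a single threshold. Let
\[
L=2\lceil\log_2(1/\gamma)\rceil+2,\qquad
\psi(\phi)=\big((\phi,1)/\sqrt2\big)^{\otimes L},\qquad
\Psi(e,e')=\psi(\phi_e)\otimes\psi(\phi_{e'}).
\]
Note that $\|\Psi(e,e')\|\le1$.

\begin{lemma}\label{lem:lift}
Let $\Gamma=(\gamma/2)^{2L}/6$. There is a unit vector $W^*$ such that $(2Y_eY_{e'}-1)\ip{W^*}{\Psi(e,e')}\ge\Gamma$ for all entries $e,e'$.
\end{lemma}

The paired perceptron can therefore learn $S$. This is not yet enough, because $S(e,e')=0$ does not say which of the two exchanged entries is zero. Call a third observation $f=(k,l)$ a \emph{witness} for $(e,e')$ if $S(e,f)=S(f,e')=1$. A witness certifies that $(i,l)$ and $(k,j')$ are ones. Exchanging their columns isolates the entry that we want, since $Y_{kl}=1$ gives
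\begin{equation}\label{eq:isolate}
S\big((i,l),(k,j')\big)=Y_{ij'}Y_{kl}=Y_{ij'}.
\end{equation}
Witnesses need not exist, for instance between different blocks of a block-diagonal matrix. The next lemma shows that it is safe to answer $0$ when they are rare. It requires no connectivity assumption.

\begin{lemma}\label{lem:witness}
Let $\kappa(e,e')$ be the probability that $f\sim Q$ is a witness for $(e,e')$. For independent $e=(i,j)$ and $e'=(i',j')$ from $Q$, and every $\tau>0$,
\[
\Pr\big[Y_{ij'}=1\text{ and }\kappa(e,e')\le\tau\big]\le(\tau/\beta^5)^{1/3}.
\]
\end{lemma}

The labeler of SwapMC has two steps.
\begin{enumerate}
\item Run the paired perceptron on $T$ pairs $a=\Psi(g,g')$, $b=\Psi(\sigma(g,g'))$, each formed from two new observations $g,g'$. Let $\hat W$ be its output. For any two entries $g,g'$, put $\hat S(g,g')=1$ if $\ip{\hat W}{\Psi(\sigma(g,g'))}>0$, and $0$ otherwise.
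\item Draw $K$ further observations. Output $1$ if one of them, $f=(k,l)$, satisfies
\[
\hat S(e,f)=\hat S(f,e')=\hat S\big((i,l),(k,j')\big)=1,
\]
and output $0$ otherwise.
\end{enumerate}

\begin{theorem}[Main Result 3]\label{thm:swap}
Assume \eqref{eq:margin} and \eqref{eq:Q}, with $\mu,\nu$ unknown and $\beta\ge\beta_0$. For every $\eps\in(0,1)$, SwapMC returns $\hat w\in\R^p$ with $\E R(\hat w)\le\eps$. It uses
\[
N=(1/\gamma)^{O(\log(1/\gamma))}\,\poly\big(1/(\eps\beta_0)\big)
\]
observations and time $O((p+L)N^2)$.
\end{theorem}

SwapMC reads $\phi_{ij}$ only when row $i$ and column $j$ both occur in the sample. It thus learns the truncation set of an unknown product distribution from truncated samples alone. In the bilinear model with bounded $\|D\|_*$ and a constant gap around the threshold, $\gamma$ is a constant and both bounds are polynomial.

\section{Optimization Techniques}\label{sec:opt}
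Suppose that $u_i,v_j\in\R^d$, so that $w$ consists of a $d\times d$ matrix and an offset. A round of PairMC multiplies this matrix by $u_i$ and scores the $n$ columns. The matrix part of the update has rank one, because $a_t$ and $b_t$ share the row $u_i$. A round therefore costs $O(d^2+nd)$ operations.

In SwapMC the vectors $\Psi$ are never formed. Each iterate is a combination of at most $2T$ of them, and
\[
\ip{\psi(\phi)}{\psi(\phi')}=\big((1+\ip{\phi}{\phi'})/2\big)^L.
\]
Training costs $O((p+L)T^2)$ operations, and each evaluation of $\hat S$ costs $O((p+L)T)$.

The coefficients can also be kept integral. In the third case of \eqref{eq:update}, add $a$ with probability $\ip wb/(\ip wa+\ip wb)$, and add $-b$ otherwise. This step has conditional mean $U$ and norm at most $1$. Hence $\E\|w_{T+1}\|^2\le T$, and the proof of Lemma~\ref{lem:core} is otherwise unchanged.

\section{Conclusions}
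A thresholded bilinear matrix with a margin can be recovered from its ones without estimating how often any row or column is sampled, even when each is seen only once. Our results are theoretical, and we have not optimized the polynomial factors in Theorems~\ref{thm:col} and~\ref{thm:swap}. The quasi-polynomial factor in Theorem~\ref{thm:swap} enters only through Lemma~\ref{lem:lift}. We do not know whether it can be made polynomial while keeping the sample size independent of $m$ and $n$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:core}}
\begin{proof}
Write $U_t=U(w_t;a_t,b_t)$. In each case of \eqref{eq:update} we have $\|U_t\|\le1$ and $\ip{w_t}{U_t}\le0$. Hence $\|w_{t+1}\|^2\le\|w_t\|^2+1$, and $\|w_{T+1}\|\le\sqrt T$.

Exactly one of the following happens in round $t$.
\begin{enumerate}
\item There is a mistake. Then either $U_t=a_t$, or $b_t$ is negative and $U_t$ is a convex combination of $a_t$ and $-b_t$. In both cases $\ip{w^*}{U_t}\ge\gamma$.
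\item We have $\ip{w_t}{a_t}>0\ge\ip{w_t}{b_t}$. Then $U_t=0$.
\item The event $E_t$ occurs. Here $U(w_t;b_t,a_t)=-U(w_t;a_t,b_t)$, so the assumed invariance gives $\E[U_t1_{E_t}]=0$.
\end{enumerate}
Therefore
\[
\gamma\sum_{t=1}^T\Pr[\text{mistake in round }t]\le\sum_{t=1}^T\E\ip{w^*}{U_t}=\E\ip{w^*}{w_{T+1}}\le\sqrt T.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iid}}
\begin{proof}
The condition that $\ip{w_t}{a}$ and $\ip{w_t}{b}$ are both positive is symmetric in $a$ and $b$, so Lemma~\ref{lem:core} applies. Since $w_t$ is independent of $(a_t,b_t)$, the probability of a mistake in round $t$ is $\E M_\Pi(w_t)$. Averaging over $t$ gives the first claim.

For fixed $w$, balance gives
\[
\Pi\big(b\text{ positive},\ \ip wb\le0\big)=\Pi\big(b\text{ positive},\ \ip wa\le0\big).
\]
The event on the right is disjoint from the event that $b$ is negative and $\ip wb>0$, and both events are mistakes. Adding their probabilities gives the second claim.
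\end{proof}

\subsection{Proof of Theorem~\ref{thm:row}}
\begin{proof}
Condition on the earlier rounds and on the row $i$ of round $t$, and write $\hat Y_i=\hat Y_i(w_t)$. The event $E_t$ says that $j$ and $j'$ both lie in $Y_i\cap\hat Y_i$. If $\nu(\hat Y_i)=0$, it has probability zero. Otherwise each such $(j,j')$ has probability
\[
\frac{\nu_j}{\nu(Y_i)}\cdot\frac{\nu_{j'}}{\nu(\hat Y_i)},
\]
which is symmetric in $j$ and $j'$. So Lemma~\ref{lem:core} applies. Summing over $j,j'$ and averaging over $i$ and the earlier rounds gives $\Pr[E_t]=\E F(w_t)$.

PairMC never produces a pair with $\ip{w_t}{a_t}>0\ge\ip{w_t}{b_t}$. A mistake therefore occurs exactly when $E_t$ fails. Hence $\sum_{t=1}^N(1-\E F(w_t))\le\sqrt N/\gamma$, and dividing by $N$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:label}}
\begin{proof}
The perceptron starts at $0$ and adds $(2y-1)\phi$ whenever it mispredicts a labeled vector $(\phi,y)$. First give it the true labels. After $r$ updates, $r\gamma\le\ip{w^*}{w}\le\|w\|\le\sqrt r$, so $r\le\gamma^{-2}$. The entries are independent with distribution $Q_1\times Q_2$, and so $\sum_{t=1}^{T_0}\E R(w_t)\le\gamma^{-2}$. The run with guessed labels is the same unless some guess is wrong, which has probability at most $T_0\eta$. Thus $\E R(\hat w)\le1/(\gamma^2T_0)+T_0\eta\le\eps$.
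\end{proof}

\subsection{Proof of Theorem~\ref{thm:col}}
\begin{proof}
Transposing if necessary, assume $n\le m$. With $\eta$ as in Lemma~\ref{lem:label}, set
\[
\delta=\frac\eta{11},\quad\theta=\delta\beta_0,\quad\zeta=\frac{\delta\theta^2}6,\quad
T=\Big\lceil\frac1{(\gamma\delta\zeta)^2}\Big\rceil,\quad
K=\Big\lceil\frac9{2\delta^2\theta^2}\ln\frac{4T(T+1)}\delta\Big\rceil.
\]
For each of the two columns, step 1 scans a separate stream of observations. It gives up after $\lceil n(T+K)/\delta^2\rceil$ of them, and the labeler then outputs $0$. We show that this is an $\eta$-labeler.

\emph{Collecting rows.} The columns with $Q_2(j)<\delta/n$ have total probability at most $\delta$. For any other column, the expected waiting time for $T+K$ rows is at most $n(T+K)/\delta$. By Markov's inequality, it exceeds the limit with probability at most $\delta$. So the labeler gives up with probability at most $4\delta$.

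It remains to bound by $7\delta$ the error of the labeler that never gives up. Given $j$ and $j'$, its collected rows are independent draws from $P_j$ and $P_{j'}$, and $i$ is a further independent draw from $P_j$. Since $Q_2(j)=\nu_jd_j/\beta$, we have $\Pr[d_j<\theta]\le\theta/\beta\le\delta$, and likewise for $j'$. At a cost of $2\delta$, fix $j,j'$ with $d_j,d_{j'}\ge\theta$. Then $\lambda^*$ and $1-\lambda^*$ are both at least $\theta/2$.

\emph{The score.} For $f:\{1,\dots,m\}\to\{0,1\}$, let
\[
\mathrm{FP}(f)=\Pr_{k\sim P_j}[f(k)=1,\ Y_{kj'}=0],\qquad
\mathrm{FN}(f)=\Pr_{k\sim P_j}[f(k)=0,\ Y_{kj'}=1],
\]
and let $c=\Pr_{k\sim P_j}[Y_{kj'}=1]$. Then $P_j(f=1)=c+\mathrm{FP}(f)-\mathrm{FN}(f)$. Also
\[
\mathrm{FN}(f)\le\frac1{d_j}\sum_{k:f(k)=0}\mu_kY_{kj'}=\frac{d_{j'}}{d_j}P_{j'}(f=0)\le\frac1\theta P_{j'}(f=0).
\]
Combining the two gives
\begin{equation}\label{eq:score}
\mathrm{FP}(f)+\mathrm{FN}(f)\le V(f)-c .
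\end{equation}

\emph{A good candidate.} Under $\Pi_{\lambda^*}$, the vector $b$ is positive exactly when the row $k$ has $Y_{kj}=Y_{kj'}=1$. Such a row produces each of its two orders with probability $\mu_k/(d_j+d_{j'})$. So $\Pi_{\lambda^*}$ is balanced. The sequence for $\lambda^*$ is among those run in step 2, and it consists of independent draws from $\Pi_{\lambda^*}$. By Lemma~\ref{lem:iid} and Markov's inequality, with probability at least $1-\delta$ some iterate $w$ has $M_{\Pi_{\lambda^*}}(w)\le\zeta$. By the definition of a mistake, its candidate $f_0$ satisfies
\[
\lambda^*\,\mathrm{FP}(f_0)\le\zeta,\qquad(1-\lambda^*)P_{j'}(f_0=0)\le\zeta .
\]
Hence $V(f_0)\le c+2\zeta/\theta+4\zeta/\theta^2\le c+\delta$.

\emph{Selection.} There are at most $T(T+1)$ candidates, and they are independent of the remaining rows. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ both probabilities in $V(f)$ are estimated within $\delta\theta/3$ for every candidate. Each $V(f)$ is then estimated within $\delta$, so the chosen $f$ has $V(f)\le c+3\delta$. By \eqref{eq:score}, $f(i)\ne Y_{ij'}$ with probability at most $3\delta$.

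The total error is at most $4\delta+2\delta+\delta+\delta+3\delta=\eta$. The numbers $T_0$, $T$, $K$ and $1/\delta$ are polynomial in $1/(\gamma\eps\beta_0)$. Steps 2 and 3 take $O(pT^2K)$ operations. Lemma~\ref{lem:label} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Let $\ell=\lceil\log_2(1/\gamma)\rceil$ and $G(x)=\prod_{r=0}^{\ell}(x+2^{-r})^2$. This is a nonnegative polynomial of degree $L$. For $x\in[\gamma,1]$ there is $r\in\{0,\dots,\ell\}$ with $2^{-r}\le x\le2^{1-r}$. For this $r$ we have $|x-2^{-r}|\le(x+2^{-r})/3$, and for all others $|x-2^{-r}|\le x+2^{-r}$. Thus
\begin{equation}\label{eq:newman}
G(-x)\le G(x)/9\quad\text{and}\quad G(x)\ge\gamma^L\qquad\text{for }x\in[\gamma,1].
\end{equation}
Put $s=\ip{w^*}{\phi_e}$, $s'=\ip{w^*}{\phi_{e'}}$ and
\[
H=G(s)G(s')-G(-s)G(s')-G(s)G(-s')-G(-s)G(-s').
\]
If $s,s'>0$, then \eqref{eq:newman} gives $H\ge(1-\frac29-\frac1{81})G(s)G(s')\ge\frac34\gamma^{2L}$. Otherwise one of the subtracted terms equals $G(|s|)G(|s'|)$, and the first term is at most a ninth of it. Then $H\le-\frac89\gamma^{2L}$.

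Define $W_\pm=\bigotimes_{r=0}^{\ell}\big(\sqrt2\,(\pm w^*,2^{-r})\big)^{\otimes2}$. Then $\ip{W_\pm}{\psi(\phi_e)}=G(\pm s)$ and $\|W_\pm\|\le2^L$. Hence $H=\ip W{\Psi(e,e')}$ for
\[
W=W_+\otimes W_+-W_-\otimes W_+-W_+\otimes W_--W_-\otimes W_-,
\]
and $\|W\|\le4^{L+1}$. The unit vector $W^*=W/\|W\|$ has margin at least $\frac3{16}(\gamma/2)^{2L}\ge\Gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}
\begin{proof}
In this proof, $i,i',k\sim\mu$ and $j,j',l\sim\nu$ are all independent. Let $B_{j,i'}(i,j')$ be the indicator that
\[
Y_{ij}=Y_{i'j'}=Y_{ij'}=1\quad\text{and}\quad\kappa\big((i,j),(i',j')\big)\le\tau ,
\]
and let $z=\E B_{j,i'}(i,j')$. By \eqref{eq:Q}, the probability in the lemma equals $z/\beta^2$. Consider
\[
Z=\E\big[B_{j,i'}(i,j')\,B_{j,i'}(k,j')\,B_{j,i'}(i,l)\,B_{j,i'}(k,l)\big].
\]
For fixed $j,i'$, write $B=B_{j,i'}$. The expectation over the other four indices is
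\[
\E_{i,k}\big(\E_{j'}B(i,j')B(k,j')\big)^2\ \ge\ \Big(\E_{j'}\big(\E_iB(i,j')\big)^2\Big)^2\ \ge\ \big(\E_{i,j'}B(i,j')\big)^4 .
\]
Averaging over $j,i'$ and applying Jensen's inequality gives $Z\ge z^4$.

Suppose that all four factors in $Z$ equal $1$. The second gives $Y_{kj}=Y_{kj'}=1$, the third gives $Y_{i'l}=Y_{il}=1$, and the fourth gives $Y_{kl}=1$. So $f=(k,l)$ is a one of $Y$ with $S(e,f)=Y_{il}Y_{kj}=1$ and $S(f,e')=Y_{kj'}Y_{i'l}=1$. Given $e$ and $e'$, the $\mu\times\nu$ measure of such entries is $\beta\kappa(e,e')$. This is at most $\beta\tau$ when the first factor is $1$. Hence $Z\le z\beta\tau$.

It follows that $z\le(\beta\tau)^{1/3}$, and so $z/\beta^2\le(\tau/\beta^5)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:swap}}
\begin{proof}
With $\eta$ as in Lemma~\ref{lem:label}, set
\[
\delta=\frac\eta3,\qquad\tau=\delta^3\beta_0^5,\qquad K=\Big\lceil\frac{\ln(1/\delta)}\tau\Big\rceil,\qquad
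\zeta=\frac{\delta\beta_0}{3K},\qquad T=\Big\lceil\frac1{(\Gamma\zeta)^2}\Big\rceil .
\]

\emph{Learning $S$.} Let $g=(i_1,j_1)$ and $g'=(i_2,j_2)$ be independent observations. By Lemma~\ref{lem:lift}, $a=\Psi(g,g')$ is positive with respect to $W^*$ and $\Gamma$. The vector $b=\Psi(\sigma(g,g'))$ is positive if $S(g,g')=1$, and negative otherwise. When $b$ is positive, all four entries of $\{i_1,i_2\}\times\{j_1,j_2\}$ are ones, and the outcome has probability $\mu_{i_1}\mu_{i_2}\nu_{j_1}\nu_{j_2}/\beta^2$. Exchanging $j_1$ and $j_2$ preserves this probability and exchanges $a$ and $b$. So the pairs are balanced. Lemma~\ref{lem:iid}, applied with $W^*$ and $\Gamma$, gives
\begin{equation}\label{eq:Shat}
\E\sum_{g,g'}Q(g)Q(g')\,1\big[\hat S(g,g')\ne S(g,g')\big]\le\zeta ,
\end{equation}
where the expectation is over the training of $\hat S$.

\emph{The three tests.} Let $e=(i,j)$ and $e'=(i',j')$ be the labeler's first two observations, and let $f=(k,l)$ be one of the $K$ observations of step 2. These are independent of each other and of $\hat S$. Call $f$ \emph{bad} if one of the following holds:
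\begin{enumerate}
\item $\hat S(e,f)\ne S(e,f)$;
\item $\hat S(f,e')\ne S(f,e')$;
\item $Y_{il}=Y_{kj'}=1$ and $\hat S\big((i,l),(k,j')\big)\ne S\big((i,l),(k,j')\big)$.
\end{enumerate}
By \eqref{eq:Shat}, each of the first two events has probability at most $\zeta$. For the third, note that $Q_1(i)\le\mu_i/\beta$ and $Q_2(j')\le\nu_{j'}/\beta$. So any value of $(i,l,k,j')$ with $Y_{il}=Y_{kj'}=1$ has probability
\[
Q_1(i)\,Q(k,l)\,Q_2(j')\le\frac{\mu_i\mu_k\nu_l\nu_{j'}}{\beta^3}=\frac{Q(i,l)\,Q(k,j')}{\beta}.
\]
By \eqref{eq:Shat}, the third event has probability at most $\zeta/\beta$. Thus some $f$ is bad with probability at most $3K\zeta/\beta_0=\delta$.

\emph{The output.} Suppose that no $f$ is bad. Then $f$ passes the first two tests exactly when it is a witness. A witness has $Y_{il}=Y_{kj'}=1$, so by \eqref{eq:isolate} its third test returns $Y_{ij'}$. The output is therefore wrong only if $Y_{ij'}=1$ and none of the $K$ observations is a witness. By Lemma~\ref{lem:witness}, this has probability at most
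\[
(\tau/\beta^5)^{1/3}+(1-\tau)^K\le2\delta .
\]

So the procedure is an $\eta$-labeler, and Lemma~\ref{lem:label} gives $\E R(\hat w)\le\eps$. The number of observations is $N=T_0(2T+K+2)$. Here $1/\Gamma=(1/\gamma)^{O(\log(1/\gamma))}$, while $T_0$, $K$ and $1/\zeta$ are polynomial in $1/(\gamma\eps\beta_0)$. The time bound follows from the kernel computation in Section~\ref{sec:opt}.
\end{proof}

\end{document}
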